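# Minimax Rates for Categorial Effect Modifiers in Gaussian Regression with Fewer Observations per Level than Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a linear model with a categorial effect modifier one has to decide which levels share a coefficient, which coefficients vary at all, and which predictors have an effect on average. We determine the smallest effects for which these decisions can be made when each of $k$ levels has $m$ observations and there are $p=\gamma m$ predictors. Predictors and errors are Gaussian. The covariance matrices are unknown and level specific, with eigenvalues in $[1/\kappa,1]$. Coefficient vectors and error variances are bounded, and no sparsity is assumed. For fixed $\gamma>1$ and $\kappa>1$, and $\log k\le m^{1/25}$, the three minimax rates are $m^{-\omega/2}$, $(m\sqrt k)^{-\omega/2}$ and $(mk)^{-\omega/2}$, up to powers of $\log(pk)$. The exponent $\omega\in(0,1)$ is an explicit ratio of elliptic integrals. The rates are attained, simultaneously for all predictors, by a randomized polynomial-time procedure that uses the eigenvalue bounds.

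*Key words and phrases:* Categorial effect modifiers, harmonic measure, minimax testing, U-statistics, varying-coefficient models.

## 1. Introduction

In a varying-coefficient model (Hastie and Tibshirani (1993)) the effects of the predictors depend on a further variable $u$,

$$y=x_1\beta_1(u)+\cdots+x_p\beta_p(u)+\epsilon .$$

If $u$ is a factor with levels $1,\dots,k$, predictor $x_j$ has $k$ coefficients $\beta_{jr}=\beta_j(r)$. Model selection then raises three questions. Can two levels be fused for predictor $x_j$? Does $\beta_j(\cdot)$ vary at all? Is its average, or its constant value, different from zero?

Gertheiss and Tutz (2012) addressed such questions by penalizing coefficients and their differences. They showed that an adaptive version of the penalty finds the true model when $p$ and $k$ are fixed and all levels become large. The adaptive weights come from least squares fits within the levels, so the number $m$ of observations per level must be at least $p$. Tests of slope homogeneity (Pesaran and Yamagata (2008)) and leave-out estimators of variance components (Kline, Saggio, and Sølvsten (2020)) also rest on least squares fits. Graham and Powell (2012) treated average effects in the boundary case $m=p$.

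For $m<p$, results have been obtained under additional structure. One possibility is that differences between levels are sparse (Ollier and Viallon (2017); Richards, Negahban, and Rebeschini (2021); Li and Li (2026)). Another is a known isotropic distribution of the predictors (Ramesh, Murthy, and Tyagi (2021)). If the levels are hospitals or regions, however, many coefficients may differ a little, and the correlations among the predictors may differ too. A change in the correlations can then be mistaken for a change in the effect of interest.

The difficulty is already present for a single level. A coefficient of a dense regression can be estimated at the parametric rate if the covariance matrix is known or the relevant row of its inverse is sufficiently sparse (Bradic, Fan, and Zhu (2022); Chen, Liu, and Mukherjee (2024)). For unknown covariance, Verzelen and Gassiat (2018) showed that the explained variance cannot be estimated consistently if $p\ge m^{1+c}$. Kong and Valiant (2018) showed that it can be estimated consistently for some $m=o(p)$. We are not aware of matching upper and lower bounds on the polynomial rate when $p$ is a fixed multiple of $m$ larger than one.

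In the present paper these rates are determined for all three questions. We assume Gaussian predictors and errors, bounded coefficient vectors and error variances, and unknown level specific covariance matrices with eigenvalues in $[1/\kappa,1]$, where $\kappa>1$ is known. Put $\gamma=p/m>1$, $\rho=1-1/\kappa$, and

$$
\omega=\omega(\gamma,\kappa)=\frac{\displaystyle\int_\rho^{1}\{z(z-\rho)(\gamma-\rho z)\}^{-1/2}\,dz}{\displaystyle\int_\rho^{\sqrt\gamma}\{z(z-\rho)(\gamma-\rho z)\}^{-1/2}\,dz}\in(0,1). \tag{1.1}
$$

When $\gamma<1$, the usual least squares tests answer the three questions for effects of order $m^{-1/2}$, $(m\sqrt k)^{-1/2}$ and $(mk)^{-1/2}$. We show that for fixed $\gamma>1$ and $\log k\le m^{1/25}$, the minimax rates are these classical rates raised to the power $\omega$, up to powers of $\log(pk)$.

As an example, suppose there are twice as many predictors as observations per level, and $\kappa=2$. Then $\omega\approx0.78$. No level can be fitted by least squares, yet every average coefficient can be estimated at about the rate $(mk)^{-0.39}$. No method achieves a better exponent, even if the coefficient in question is known to be the same on all levels.

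Section 2 gives the model and the estimator, and describes its computation. The upper and lower bounds are stated in Section 3, and unbounded ratios $p/m$ are considered in Section 4. Section 5 contains a discussion. All proofs are in the Appendix.

## 2. Estimation with Small Levels

### 2.1. Model and decision problems

On level $r=1,\dots,k$ we observe

$$
y_{ri}=x_{ri}^T\beta_r+\epsilon_{ri},\qquad x_{ri}\sim N(0,\Sigma_r),\quad \epsilon_{ri}\sim N(0,\sigma_r^2),\qquad i=1,\dots,m,
$$

where $\beta_r=(\beta_{1r},\dots,\beta_{pr})^T$ and all $x_{ri}$ and $\epsilon_{ri}$ are independent. Level specific intercepts and predictor means can be removed by taking orthonormal contrasts within levels, at the cost of one observation per level. The parameter space $\Theta(\kappa)$ is given by

$$
\kappa^{-1}I\preceq\Sigma_r\preceq I,\qquad \|\beta_r\|\le1,\qquad \sigma_r\le1,\qquad r=1,\dots,k. \tag{2.1}
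$$

Here $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices. No relation between levels is assumed.

For predictor $x_j$ let

$$
\bar\beta_j=\frac1k\sum_{r=1}^k\beta_{jr},\qquad \tau_j^2=\frac1k\sum_{r=1}^k(\beta_{jr}-\bar\beta_j)^2 .
$$

Each of the three questions has an effect size $D_\alpha$ and an effective sample size $n_\alpha$:

$$
\begin{array}{lll}
\alpha=1\ \text{(fusion of levels } r\ne s): & D_1=|\beta_{jr}-\beta_{js}|, & n_1=m,\\[2pt]
\alpha=2\ \text{(effect modification)}: & D_2=\tau_j, & n_2=m\sqrt k,\\[2pt]
\alpha=3\ \text{(average effect)}: & D_3=|\bar\beta_j|, & n_3=mk.
\end{array}
$$

Problem $\alpha$ is to test $D_\alpha=0$ against $D_\alpha\ge\delta$. Problems 1 and 2 require $k\ge2$, while $k=1$ is allowed in Problem 3. The *risk* of a test is the sum of its maximal type I and maximal type II error probabilities over $\Theta(\kappa)$. The *minimax separation* $\delta_\alpha^*$ is the infimum of all $\delta$ for which some test has risk at most $1/2$. Throughout, $L=\log(pk)$.

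### 2.2. The estimator

Fix a level and drop the index $r$. For a function $f$ of several observations, let $U[f]$ be its average over all ordered tuples of distinct observations. We write $f\otimes f'$ for the product of two such functions, evaluated at disjoint sets of observations. For a real polynomial $q(z)=\sum_{t=0}^{\ell}c_tz^t$, put

$$
h_t=(I-x_1x_1^T)\cdots(I-x_tx_t^T)\,x_0y_0,\qquad h=\sum_{t=0}^\ell c_th_t, \tag{2.2}
$$

where the subscripts now label distinct observations. Then $Eh=q(I-\Sigma)\Sigma\beta$, which is close to $\beta$ if $q(z)$ is close to $1/(1-z)$ on $[0,\rho]$. Statistics of this type occur as higher order influence functions (Robins et al. (2008)). Their combination with a polynomial approximation of $\Sigma^{-1}$ follows Kong and Valiant (2018).

With $h^{(j)}$ denoting the $j$th entry of $h$, compute on each level

$$
\hat\beta_{jr}=U[h^{(j)}],\qquad \hat Q_{jr}=U[h^{(j)}\otimes h^{(j)}],
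$$

and estimate $\bar\beta_j$ and $\tau_j$ by

$$
\hat b_j=\frac1k\sum_r\hat\beta_{jr},\qquad \hat\tau_j=\Big(\frac1k\sum_r\hat Q_{jr}-\hat b_j^2\Big)_+^{1/2}.
$$

Bias and random error are governed, respectively, by

$$
B(q)=\max_{0\le z\le\rho}|1-(1-z)q(z)|\qquad\text{and}\qquad J(q)=\sum_{t=0}^\ell|c_t|\gamma^{t/2}.
$$

The polynomial is therefore chosen by penalized approximation. For $\varepsilon\in(0,1)$ let

$$
\ell=\lceil 2\log(1/\varepsilon)/\log\gamma\rceil, \tag{2.3}
$$

and let $q_\varepsilon$ be any polynomial of degree at most $\ell$ that minimizes $B(q)+\varepsilon J(q)$ up to a factor of two. For Problem $\alpha$ we use $\varepsilon=n_\alpha^{-1/2}$.

### 2.3. Computational issues

The polynomial does not depend on the data. By Markov's inequality for polynomials, the maximum in $B(q)$ can be restricted to a grid of $O(\ell^2)$ points at the cost of a factor of two. So $q_\varepsilon$ is obtained from a small linear program.

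Direct evaluation of the U-statistics involves up to $m^{2\ell+2}$ terms. This can be avoided by color coding (Alon, Yuster, and Zwick (1995)), which Hopkins and Steurer (2017) used for a similar purpose. Give each observation one of $2\ell+2$ colors, independently and uniformly. In $U[h_t]$ and $U[h_t^{(j)}\otimes h_{t'}^{(j)}]$, keep only the tuples whose members have distinct colors. Then divide by the probability that a tuple is kept, which is at least $e^{-2\ell-2}$.

For a set $S$ of colors, let $v_S$ be the sum of $h_{|S|-1}$ over the tuples that use each color in $S$ once. Then

$$
v_{\{c\}}=\sum_{i\text{ of color }c}x_iy_i,\qquad v_S=\sum_{c\in S}\ \sum_{i\text{ of color }c}(I-x_ix_i^T)\,v_{S\setminus\{c\}}\quad(|S|\ge2).
$$

The sums needed for $\hat Q_{jr}$ are obtained by multiplying the $j$th entries of $v_S$ and $v_{S'}$ for disjoint $S$ and $S'$. One coloring costs $e^{O(\ell)}mp$ operations per level. The *randomized version* of the estimator replaces $\hat\beta_{jr}$ and $\hat Q_{jr}$ by averages over independent colorings.

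## 3. Large Sample Properties

Fix $\kappa>1$ and $1<\gamma_0\le\gamma_1<\infty$. In this section we assume

$$
\gamma_0\le\gamma=p/m\le\gamma_1,\qquad \log k\le m^{1/25},\qquad m\ge m_0. \tag{3.1}
$$

The constants $m_0$ and $C$ depend only on $\kappa$, $\gamma_0$ and $\gamma_1$, and $\omega$ is given by (1.1). Define

$$
E_1=\max_{j,r}|\hat\beta_{jr}-\beta_{jr}|,\qquad E_2=\max_j|\hat\tau_j-\tau_j|,\qquad E_3=\max_j|\hat b_j-\bar\beta_j|.
$$

**Theorem 1.** *Suppose (3.1) holds. Let $\alpha\in\{1,2,3\}$ and use $q_\varepsilon$ with $\varepsilon=n_\alpha^{-1/2}$. For every parameter in $\Theta(\kappa)$, with probability at least $1-2/(pk)$,*

$$
E_\alpha\le e_\alpha:=L^5\,n_\alpha^{-\omega/2}.
$$

*The same holds for a randomized version that needs at most $(pk)^C$ arithmetic operations.*

Model selection is now done by thresholding. Each of the following statements holds for all predictors at once, with the probability given in the theorem.

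1. Fuse levels $r$ and $s$ for $x_j$ if $|\hat\beta_{jr}-\hat\beta_{js}|\le2e_1$. This recovers the partition of every predictor whose distinct coefficient values differ by more than $4e_1$.
2. Declare $\beta_j(\cdot)$ constant if $\hat\tau_j\le e_2$. This is correct whenever $\tau_j=0$ or $\tau_j>2e_2$.
3. Declare the average effect zero if $|\hat b_j|\le e_3$. This is correct whenever $\bar\beta_j=0$ or $|\bar\beta_j|>2e_3$.

The decision about one predictor needs no separation or sparsity condition on the others. The next result shows that these thresholds cannot be improved by more than a power of $L$, whatever the computing time.

**Theorem 2.** *Suppose (3.1) holds, let $\alpha\in\{1,2,3\}$, and let $0<\delta\le L^{-5}n_\alpha^{-\omega/2}$. Then every test for Problem $\alpha$ has risk at least $1-C/L$. For $\alpha=3$ this remains true if $\beta_j(\cdot)$ is known to be constant. Consequently,*

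$$
L^{-5}\,n_\alpha^{-\omega/2}\le\delta_\alpha^*\le4L^5\,n_\alpha^{-\omega/2}.
$$

The proofs are given in the Appendix. The lower bound uses the duality between polynomial approximation and moment matching (Lepski, Nemirovski, and Spokoiny (1999)). Polyanskiy, Suresh, and Wu (2017) evaluated such a dual program by complex analysis in a different problem. The main step here is an exact representation of the derivatives of a mixture distribution by U-statistics of the form (2.2), with the roles of observations and predictors exchanged. A single moment inequality then gives the factor $\gamma^{t/2}$ in the upper bound and the factor $\gamma^{-t/2}$ in the lower bound, so that the exponents agree.

Geometrically, $\omega$ is the probability that planar Brownian motion started at $z=1$ reaches the circle $|z|=\sqrt\gamma$ before it hits the segment $[0,\rho]$. The segment contains the spectrum of $I-\Sigma_r$ and controls the bias, while the circle controls the variance. Some rounded values are given in Table 1. From (1.1), $\omega\to1$ as $\gamma\downarrow1$ or $\kappa\downarrow1$, and $\omega\to0$ as $\gamma\to\infty$ or $\kappa\to\infty$, the other argument being fixed.

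Table 1. The exponent $\omega(\gamma,\kappa)$.

| | $\kappa=2$ | $\kappa=5$ |
|---|---|---|
| $\gamma=2$ | 0.78 | 0.58 |
| $\gamma=4$ | 0.66 | 0.45 |

The loss in rate is caused by the unknown covariance matrices. If $\Sigma_r$ were known, $m^{-1}\sum_i\Sigma_r^{-1}x_{ri}y_{ri}$ would be unbiased for $\beta_r$, with coordinatewise errors of order $m^{-1/2}$. In the least favorable models, $\Sigma_r$ has known eigenvalues and differs from the identity by a matrix of rank $O(L)$.

For $k=1$ and $\alpha=3$ the theorems concern an ordinary Gaussian regression that satisfies (2.1) and (3.1). A single coefficient then has minimax rate $m^{-\omega/2}$, up to logarithmic factors. In particular, uniform $\sqrt m$-consistency is impossible for every fixed $\gamma>1$ and $\kappa>1$.

## 4. Generalization to Unbounded Ratios

The bounds in the Appendix do not require $p/m$ to be bounded. They also determine how small the levels can be before consistent decisions become impossible.

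**Theorem 3.** *Fix $\kappa>1$ and $\alpha\in\{1,2,3\}$. Consider a sequence with $m\to\infty$, $p>m$ and $L=m^{o(1)}$. Then $\delta_\alpha^*\to0$ if and only if*

$$
\frac{\log(p/m)}{\log n_\alpha}\to0 .
$$

Within this range, fusion of individual levels requires $m=p^{1-o(1)}$, however many levels there are. The other two questions can be answered with, say, $m=\sqrt p$ observations per level, but only if $k$ grows faster than every power of $p$.

## 5. Summary and Discussion

For Gaussian data satisfying (2.1) and (3.1), levels can be fused, effect modification detected and average effects estimated at polynomial rates, although no level admits a unique least squares fit. Up to powers of $\log(pk)$, the cost of having too few observations per level is described by the single exponent $\omega$. Theorem 1 also gives simultaneous confidence intervals. They are valid uniformly over $\Theta(\kappa)$, including for coefficients that are later fused or set to zero.

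The results concern rates. The logarithmic factors, the constant $m_0$ and the degree of the polynomial running time have not been optimized. The procedure uses the bounds in (2.1). Its bias calculation does not need normality, but the moment inequality does. Finally, the lower bound lets the coefficients of the other predictors vary freely across levels. If most of them are known to be constant, penalties like those of Gertheiss and Tutz (2012) can exploit information that (2.1) does not contain.

## Appendix

For a scalar random variable, $\|Z\|_H=(E|Z|^H)^{1/H}$. We write $(N)_t=N(N-1)\cdots(N-t+1)$. In Lemmas 3 and 4, constants depend only on $\kappa$. In Lemma 2 and in the proofs of Theorems 1 and 2 they may also depend on $\gamma_0$ and $\gamma_1$.

Let $g_1,\dots,g_N$ be independent $N(0,I_d)$ vectors and $\Delta_i=g_ig_i^T-I$. A *chain* of length $t\ge1$ is an expression

$$
v^T\Delta_{i_1}K_1\Delta_{i_2}\cdots K_{t-1}\Delta_{i_t}w,
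$$

where $v$, $w$ and $K_1,\dots,K_{t-1}$ are nonrandom complex vectors and matrices of norm at most one.

**Lemma 1.** *Let $f(i_1,\dots,i_t)$ be a product of $c\in\{1,2\}$ chains of total length $t$, each index being used once. Let $Z=(N)_t^{-1}\sum\phi(\mathbf i)f(\mathbf i)$, where the sum is over tuples of distinct indices and the weights are nonrandom with $|\phi|\le1$. If $H\ge2$ is even and $\min(N,d)\ge(4Ht)^{12}$, then*

$$
\|Z\|_H\le4\Big(\frac{2Ht}{\sqrt d}\Big)^c\Big(\frac dN\Big)^{t/2}.
$$

**Proof.** Expanding $|Z|^H$ gives products of $n=cH$ chains with $M=Ht$ factors $\Delta$ in total. Each factor contains two Gaussian vectors, which we call its ports. By Wick's formula (Janson (1997)), the expectation of such a product is a sum over perfect matchings of the $2M$ ports. Because the factors are centered, the two ports of one factor are never matched. A matching contributes only if matched ports carry the same index. Hence two ports of the same chain are never matched.

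Consecutive ports in a chain are joined by a link. There are $M$ links of the first kind, each inside a factor $\Delta$, and $M-n$ links of the second kind, each through a matrix $K$. Fix a matching.

- With the links of the first kind it forms, say, $a$ cycles. The index is constant along each cycle, so at most $N^a$ index tuples contribute.
- With the links of the second kind it forms, say, $b$ cycles, and $n$ open paths. Summation over coordinates gives a trace of modulus at most $d$ for each cycle, and a bilinear form of modulus at most one for each path.

The matching therefore contributes at most $N^ad^b$ in modulus.

Every cycle contains at least two links. Call a link *regular* if it lies on a cycle with exactly two links. Let $e'$ and $e''$ be the numbers of irregular links of the two kinds, and let $e=e'+e''$. Then $a\le(M-e')/2+e'/3$ and $b\le(M-n-e'')/2+e''/3$, so

$$
N^ad^b\le N^{M/2}d^{(M-n)/2}\min(N,d)^{-e/6}.
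$$

If two ports are joined by a regular link, their partners are joined by a link of the same kind. So the partner of one determines the partner of the other. A matching is thus determined by its set of irregular links and by the partners of the $n+e$ ports that start a chain or directly follow an irregular link. For given $e$ there are at most $(2M)^{n+2e}$ matchings.

By assumption, $(2M)^2\min(N,d)^{-1/6}\le1/2$. Summing over $e$ gives

$$
E|Z|^H\le2(2M)^nN^{M/2}d^{(M-n)/2}\{(N)_t\}^{-H}.
$$

Since $(N)_t\ge N^t/2$, the claim follows. $\square$

**Lemma 2.** *Let $\gamma\in[\gamma_0,\gamma_1]$, $\varepsilon\in(0,1)$, and let $\ell$ be as in (2.3).*

*(a) There is a real polynomial of degree at most $\ell$ with $B(q)+\varepsilon J(q)\le C\ell\varepsilon^\omega$.*

*(b) There is a signed measure $\nu$ on $[0,\rho]$ such that*

$$
\nu\text{ is supported on at most }\ell+2\text{ points},\quad |\nu|([0,\rho])\le1,\quad \Big|\int z^t\,d\nu\Big|\le\varepsilon\gamma^{t/2}\ \ (0\le t<\ell), \tag{A.1}
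$$

*and $\int(1-z)^{-1}d\nu\ge\varepsilon^\omega/C$.*

**Proof.** Let $F(z)=\int_\rho^z\{s(s-\rho)(\gamma-\rho s)\}^{-1/2}ds$, with the root positive on $(\rho,\gamma/\rho)$. By the Schwarz–Christoffel formula, $F$ maps the upper half-plane conformally onto a rectangle. The points $\rho,\gamma/\rho,\infty,0$ go to its corners, which we write as $0,\ 2W,\ 2W+\mathrm iW',\ \mathrm iW'$. The positive numbers $W$ and $W'$ are continuous in $\gamma$.

The inversion $z\mapsto\gamma/\bar z$ exchanges $\rho$ with $\gamma/\rho$ and $0$ with $\infty$. It therefore corresponds to reflection of the rectangle in the line $\operatorname{Re}F=W$. So the upper half of the disc $\mathbb D=\{|z|\le\sqrt\gamma\}$ is mapped onto the left half of the rectangle. In particular, $F(\sqrt\gamma)=W$ and $F(1)=\omega W$.

(a) We use a classical analogue of the Chebyshev polynomials for this domain (cf., Akhiezer (1990)). Let $n$ be the smallest integer with $\exp(n\pi W/W')\ge1/\varepsilon$, and put

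$$
\psi(z)=\frac{\cosh\{n\pi F(z)/W'\}}{\cosh\{n\pi\omega W/W'\}}.
$$

This function is real on the real diameter of $\mathbb D$. By Schwarz reflection it extends to a function that is continuous on $\mathbb D$ and analytic in its interior, with real Taylor coefficients. Moreover, $\psi(1)=1$, $|\psi|\le2\varepsilon^\omega$ on $[0,\rho]$, and $|\psi|\le C\varepsilon^{\omega-1}$ on $\mathbb D$.

The function $(1-\psi(z))/(1-z)$ is analytic in the interior of $\mathbb D$ and bounded by $C\varepsilon^{\omega-1}$ on the boundary. Its Taylor coefficients thus satisfy $|c_t|\le C\varepsilon^{\omega-1}\gamma^{-t/2}$. Let $q$ be its Taylor polynomial of degree $\ell$. Since $\gamma^{-\ell/2}\le\varepsilon$, the truncation error on $[0,\rho]$ is at most $C\varepsilon^\omega$. Hence $B(q)\le C\varepsilon^\omega$ and $J(q)\le C\ell\varepsilon^{\omega-1}$.

(b) As $\nu$ ranges over the signed measures of total variation at most one, the vectors of integrals of $(1-z)^{-1},1,z,\dots,z^{\ell-1}$ form a compact convex set in $\mathbb R^{\ell+1}$. By Carathéodory's theorem, each is attained with at most $\ell+2$ atoms. By the minimax theorem, the maximum of $\int(1-z)^{-1}d\nu$ under (A.1) equals

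$$
\inf_{\deg q<\ell}\Big\{\max_{0\le z\le\rho}\Big|\frac1{1-z}-q(z)\Big|+\varepsilon J(q)\Big\}.
$$

Take any $q$, let $\delta$ be the value in braces, and put $\psi(z)=1-(1-z)q(z)$. Then $|\psi|\le\delta$ on $[0,\rho]$, and $|\psi|\le1+2\sqrt\gamma\,\delta/\varepsilon$ on the boundary of $\mathbb D$.

Extend $\operatorname{Re}F/W$ symmetrically to $\mathbb D$. By reflection it is harmonic in the interior of $\mathbb D$ off $[0,\rho]$. It equals zero on this segment and one on the boundary circle. The maximum principle for the subharmonic function $\log|\psi|$ gives

$$
1=\psi(1)\le\delta^{1-\omega}\,(1+2\sqrt\gamma\,\delta/\varepsilon)^\omega .
$$

If $\delta\ge\varepsilon$, this yields $\delta\ge\{\varepsilon/(3\sqrt\gamma)\}^\omega$. If $\delta<\varepsilon$, it yields $\delta^{1-\omega}\ge(3\sqrt\gamma)^{-\omega}$. In both cases $\delta\ge\varepsilon^\omega/C$. $\square$

**Lemma 3.** *Let $p>m$, let $q$ have degree at most $\ell$, where $\ell\ge1$, and suppose $m\ge(C\ell L)^{12}$. For every parameter in $\Theta(\kappa)$, with probability at least $1-1/(pk)$, the estimators based on $q$ satisfy*

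$$
E_\alpha\le B(q)+C\ell^2L^{3/2}J(q)\,n_\alpha^{-1/2},\qquad\alpha=1,2,3.
$$

**Proof.** Fix a level and a predictor $j$, and let $\mathbf e_j$ be the $j$th unit vector. Write $x_i=Pg_i$ and $y_i=w^Tg_i$, where $g_i\sim N(0,I_{p+1})$, $P=(\Sigma^{1/2},0)$ and $w^T=(\beta^T\Sigma^{1/2},\sigma)$. Then $\|w\|\le\sqrt2$. With $A=I-\Sigma$,

$$
I-x_ix_i^T=A-P\Delta_iP^T,\qquad x_0y_0=P(I+\Delta_0)w .
$$

The mean $\theta=\mathbf e_j^Tq(A)(I-A)\beta$ of the estimator differs from the true coefficient by at most $B(q)$.

Multiply out the first $t$ factors of $h_t$, and consider the terms in which exactly $i$ of them contribute a matrix $\Delta$. Under $U[\cdot]$ the observations may be relabeled, so these matrices may be called $\Delta_1,\dots,\Delta_i$. They are surrounded by powers $A^{t_0},\dots,A^{t_i}$ with $t_0+\cdots+t_i=t-i$.

Put $R(z)=(zI-A)^{-1}=\sum_{s\ge0}A^sz^{-s-1}$. The sum over $t_0,\dots,t_i$ is obtained by replacing each power by $R(z)$, multiplying by $z^t$ and taking the coefficient of $z^{-1}$. Therefore, up to relabeling, $h^{(j)}$ equals

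$$
\sum_{i=0}^{\ell}\frac{(-1)^i}{2\pi\mathrm i}\oint_{|z|=\sqrt\gamma}q(z)\;v^T(\Delta_1K)\cdots(\Delta_iK)(I+\Delta_0)\,w\;dz, \tag{A.2}
$$

where $v=P^TR(z)\mathbf e_j$ and $K=P^TR(z)P$. On the contour we have $|q(z)|\le J(q)$ and

$$
\|v\|\le\frac1{\sqrt\gamma-\rho}\le\frac{\kappa}{\sqrt\gamma},\qquad \|K\|\le\max_{0<s\le1}\frac{s}{\sqrt\gamma-1+s}=\frac1{\sqrt\gamma}.
$$

The nonrandom term in (A.2) is $\theta$. Call the remainder $h'$. It consists of $2\ell+1$ integrals of $q(z)$ times multiples of chains. A chain of length $t\le\ell+1$ appears with a multiplier of modulus at most $\sqrt2\,\kappa\gamma^{-t/2}$.

Restoring the indices, we have

$$
\hat\beta_{jr}=\theta_{jr}+\xi_{jr},\qquad \hat Q_{jr}=\theta_{jr}^2+2\theta_{jr}\xi_{jr}+\zeta_{jr},
$$

where $\xi_{jr}=U[h']$ and $\zeta_{jr}=U[h'\otimes h']$ have mean zero. Apply Lemma 1 with $N=m$, $d=p+1$ and $H=2\lceil L\rceil$. The factor $(d/N)^{t/2}\le2\gamma^{t/2}$ is cancelled by the multipliers. The length of the contour contributes a factor $\sqrt\gamma$, and $\sqrt{\gamma/d}\le m^{-1/2}$. By Minkowski's inequality,

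$$
\|\xi_{jr}\|_H\le s,\qquad\|\zeta_{jr}\|_H\le s^2,\qquad\text{where } s=CL\ell^2J(q)/\sqrt m .
$$

For independent centered variables, $\|\sum_rX_r\|_H\le2\sqrt H(\sum_r\|X_r\|_H^2)^{1/2}$, by symmetrization and Khintchine's inequality. Also, $P(|X|>e^2\|X\|_H)\le(pk)^{-4}$. Let bars denote averages over levels, and let $\tilde\tau_j$ be defined like $\tau_j$ with $\theta_{jr}$ in place of $\beta_{jr}$. A union bound over at most $4pk$ events shows that, with probability at least $1-1/(pk)$, for all $j$ and $r$,

$$
|\xi_{jr}|\le Cs,\qquad |\bar\xi_j|\le Cs\sqrt{L/k},\qquad |\bar\zeta_j|\le Cs^2\sqrt{L/k},
$$

$$
\Big|\frac1k\sum_r(\theta_{jr}-\bar\theta_j)\xi_{jr}\Big|\le Cs\,\tilde\tau_j\sqrt{L/k}.
$$

The first two inequalities give the claim for $\alpha=1$ and $\alpha=3$. For $\alpha=2$, note that

$$
\frac1k\sum_r\hat Q_{jr}-\hat b_j^2=\tilde\tau_j^2+\frac2k\sum_r(\theta_{jr}-\bar\theta_j)\xi_{jr}+\bar\zeta_j-\bar\xi_j^2 .
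$$

With $s'=Cs\sqrt L\,k^{-1/4}$ this gives $|\hat\tau_j^2-\tilde\tau_j^2|\le s'\tilde\tau_j+s'^2$, and hence $|\hat\tau_j-\tilde\tau_j|\le2s'$. Finally, $|\tilde\tau_j-\tau_j|\le B(q)$. $\square$

**Proof of Theorem 1.** Here $\ell\le CL$, so (3.1) implies the condition of Lemma 3. Lemmas 3 and 2(a) give $E_\alpha\le CL^{9/2}n_\alpha^{-\omega/2}$, which is at most $e_\alpha/2$ for $m\ge m_0$.

Now consider the randomized version. Given the data, the statistic from one coloring has the corresponding U-statistic as its mean. Given the coloring, multiply out $h_t^{(j)}$ or $h_t^{(j)}\otimes h_{t'}^{(j)}$ into at most $2^{2\ell+2}$ terms as in the proof of Lemma 3, and in each term sum over the indices that carry no $\Delta$. Up to a factor of modulus at most $2e^{2\ell+2}$, each term is a constant bounded by one or a statistic covered by Lemma 1. Since $|c_t|\le J(q_\varepsilon)\le(pk)^C$, the color coded versions of $\hat\beta_{jr}$ and $\hat Q_{jr}$ have second moments at most $(pk)^C$.

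Average over $(pk)^{C'}$ colorings, with $C'$ large enough. By Chebyshev's inequality, all $2pk$ averages are within $(pk)^{-4}$ of the U-statistics, with probability at least $1-1/(pk)$. On the event of Lemma 3 we have $|\hat b_j|\le1+L^5\le pk$. So $E_\alpha$ changes by at most $1/(pk)\le e_\alpha/2$. The operation count follows from Section 2.3. $\square$

**Lemma 4.** *Let $p>m\ge(C\ell)^{12}$, $\ell\ge1$ and $\varepsilon\ge\gamma^{-\ell/2}$. Let $\nu$ satisfy (A.1), and suppose $\delta_0=(2\kappa)^{-1}\int(1-z)^{-1}d\nu>0$. There are priors $\Pi_0,\dots,\Pi_3$ on $\Theta(\kappa)$ under which $(\beta_{11},\dots,\beta_{1k})$ equals, respectively,*

$$
(0,\dots,0),\qquad(\delta_0,0,\dots,0),\qquad\delta_0(V_1,\dots,V_k),\qquad(\delta_0,\dots,\delta_0),
$$

*with $V_r$ independent and uniform on $[-1,1]$, such that the resulting distributions $P_0,\dots,P_3$ of the data satisfy*

$$
\sup_A|P_\alpha(A)-P_0(A)|\le C\ell^2\varepsilon\sqrt{n_\alpha},\qquad\alpha=1,2,3.
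$$

**Proof.** *Step 1: a family of priors for one level.* Let $\nu$ have atoms $z_j$ with weights $\nu_j\ne0$. Put $s_j=1-z_j\in[1/\kappa,1]$ and $\mu_t=\int z^td\nu$. For $\vartheta\in[-1,1]$ we define a diagonal matrix $D=\operatorname{diag}(d_i)$ and vectors $a,b\in\mathbb R^p$. For $c=1,2$ and each atom, reserve coordinates as follows:

$$
\begin{array}{c|ccc}
\text{coordinate } i& d_i & a_i & b_i\\ \hline
(c,0)&1&a_0&0\\
(c,j)&s_j&|\nu_j|^{1/2}/2&\vartheta\operatorname{sgn}(\nu_j)|\nu_j|^{1/2}/(2\kappa s_j)\\
(c,j')&s_j&0&(2-\vartheta^2)^{1/2}|\nu_j|^{1/2}/(2\kappa s_j)
\end{array}
$$

The other $N\ge p-4\ell-10$ coordinates are called *free*. They have $d_i=1$ and $a_i=b_i=0$. Choose $a_0\ge1/2$ so that $\|a\|=1$. Then $\|b\|\le1$ and $a^Tb=\vartheta\delta_0$.

Let $O$ be uniformly distributed on the orthogonal matrices with $Oa=\mathbf e_1$, and put $\Sigma=ODO^T$, $\beta=Ob$ and $\sigma=1$. This parameter satisfies (2.1), and its first coefficient is $\vartheta\delta_0$.

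The $m\times p$ design matrix is $X=GD^{1/2}O^T$, where $G$ has independent columns $g_i\sim N(0,I_m)$. Write the error vector as $(\epsilon_1+\epsilon_2)/\sqrt2$, with independent $\epsilon_c\sim N(0,I_m)$. The first column of $X$, the response vector, and $S=XX^T$ are

$$
\mathbf x=\sum_i\sqrt{d_i}\,a_ig_i,\qquad \mathbf y=\sum_i\sqrt{d_i}\,b_ig_i+\frac{\epsilon_1+\epsilon_2}{\sqrt2},\qquad S=\sum_id_ig_ig_i^T .
$$

Let $X_-$ consist of the other columns of $X$. The law of the data is invariant under right multiplication of $X_-$ by an orthogonal matrix. Given $Y=(\mathbf x,\mathbf y,S)$, the matrix $X_-$ is therefore uniform on the orbit $\{X_-:X_-X_-^T=S-\mathbf x\mathbf x^T\}$, whatever the value of $\vartheta$. It suffices to compare the laws of $Y$.

*Step 2: the Laplace transform.* For $\xi,\eta\in\mathbb R^m$ and symmetric $T\succeq0$, put

$$
\mathcal E=\exp\{\xi^T\mathbf x+\eta^T\mathbf y-\operatorname{tr}(TS)/2\},\qquad M(\vartheta)=E\,\mathcal E .
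$$

Let $\tilde E$ denote expectation under the tilted law with density $\mathcal E/M(\vartheta)$. Under this law the $g_i$ and $\epsilon_c$ remain independent and Gaussian. The vector $g_i$ has covariance matrix $(I+d_iT)^{-1}$, and

$$
\tilde Eg_i=\sqrt{d_i}\,(I+d_iT)^{-1}(a_i\xi+b_i\eta),\qquad \tilde E\epsilon_c=\eta/\sqrt2 . \tag{A.3}
$$

Up to terms free of $\vartheta$,

$$
\log M(\vartheta)=\frac12\sum_id_i(a_i\xi+b_i\eta)^T(I+d_iT)^{-1}(a_i\xi+b_i\eta).
$$

Since $b_{cj}^2+b_{cj'}^2$ does not depend on $\vartheta$, it follows that

$$
M(\vartheta)=M(0)e^{\vartheta\Lambda},\qquad \Lambda=\frac1{2\kappa}\sum_j\nu_j\,\xi^T(I+s_jT)^{-1}\eta . \tag{A.4}
$$

Let $\Gamma=T(I+T)^{-1}$. From $I+s_jT=(I+T)(I-z_j\Gamma)$ we obtain

$$
\sum_j\nu_j(I+s_jT)^{-1}=\sum_{t<\ell}\mu_t(I+T)^{-1}\Gamma^t+\sum_j\nu_jz_j^\ell(I+s_jT)^{-1}\Gamma^\ell . \tag{A.5}
$$

*Step 3: representation of the derivatives.* For $c=1,2$ define

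$$
w_{ct}=\frac{\mu_t}{a_0}\,g_{c0}\quad(0\le t<\ell),\qquad w_{c\ell}=\sum_j\frac{\nu_jz_j^\ell}{\sqrt{s_j}\,a_{cj}}\Big(g_{cj}-\frac{b_{cj}}{b_{cj'}}\,g_{cj'}\Big).
$$

By (A.3), $\tilde Ew_{ct}=\mu_t(I+T)^{-1}\xi$ for $t<\ell$, and $\tilde Ew_{c\ell}=\sum_j\nu_jz_j^\ell(I+s_jT)^{-1}\xi$. For a free coordinate, $\tilde E(I-g_ig_i^T)=\Gamma$.

Let $g_1,g_2,\dots$ now label distinct free columns, and let $U[\cdot]$ average over such labelings. Put

$$
f_c=\frac1{\sqrt2\,\kappa}\sum_{t=0}^\ell w_{ct}^T(I-g_1g_1^T)\cdots(I-g_tg_t^T)\,\epsilon_c,\qquad Z_1=U[f_1],\quad Z_2=U[f_1\otimes f_2].
$$

By independence and (A.5), $\tilde EZ_1=\Lambda$ and $\tilde EZ_2=\Lambda^2$. In view of (A.4), this means

$$
M'(\vartheta)=E(Z_1\mathcal E),\qquad M''(\vartheta)=E(Z_2\mathcal E). \tag{A.6}
$$

The variables $Z_1$ and $Z_2$ do not depend on $(\xi,\eta,T)$. Taking $\xi=\eta=0$ and $T=0$ shows that both have mean zero under the original law.

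*Step 4: size of the derivatives.* Under the original law, $w_{ct}$ is a centered isotropic Gaussian vector. For $t<\ell$ its coordinates have standard deviation at most $2\varepsilon\gamma^{t/2}$. For $t=\ell$ they have standard deviation at most $\sqrt{8\kappa}\le\sqrt{8\kappa}\,\varepsilon\gamma^{\ell/2}$.

The term $w_{c0}^T\epsilon_c$ has $L_2$-norm at most $2\varepsilon\sqrt m$. For $t\ge1$, condition on $w_{ct}$ and $\epsilon_c$, and apply Lemma 1 to the $N$ free columns with $d=m$ and $H=2$. For $t\le2\ell$ we have $(m/N)^{t/2}\le C\gamma^{-t/2}$. So the $t$th term of $Z_1$ has $L_2$-norm at most

$$
C\ell\,m^{-1/2}\gamma^{-t/2}\big(E\|w_{1t}\|^2\,E\|\epsilon_1\|^2\big)^{1/2}\le C\ell\,\varepsilon\sqrt m .
$$

The vectors belonging to $c=1$ and $c=2$ are independent. In the same way, each of the $(\ell+1)^2$ terms of $Z_2$ therefore has $L_2$-norm at most $(C\ell\varepsilon\sqrt m)^2$. Here Lemma 1 is used with two chains if both lengths are positive, and otherwise the factor of length zero splits off. Uniformly in $\vartheta$,

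$$
\|Z_1\|_2\le C\ell^2\varepsilon\sqrt m,\qquad\|Z_2\|_2\le(C\ell^2\varepsilon\sqrt m)^2 . \tag{A.7}
$$

*Step 5: combining the levels.* Use the construction independently on each level, with values $\vartheta_r$ that depend on a path parameter $\lambda\in[0,1]$:

- for $\alpha=1$, take $\vartheta_1=\lambda$ and $\vartheta_r=0$ for $r>1$;
- for $\alpha=2$, take $\vartheta_r=\lambda V_r$;
- for $\alpha=3$, take $\vartheta_r=\lambda$ for all $r$.

The value $\lambda=0$ defines $\Pi_0$, and $\lambda=1$ defines $\Pi_\alpha$.

The derivative in $\lambda$ of the Laplace transform of level $r$ has the form $E(W_r\mathcal E)$. For $\alpha=1,3$, (A.6) gives $W_r=Z_1$ on the levels that move, and $W_r=0$ on the others. For $\alpha=2$, integration by parts gives

$$
\frac{d}{d\lambda}EM(\lambda V_r)=E\{V_rM'(\lambda V_r)\}=\frac\lambda2E\{(1-V_r^2)M''(\lambda V_r)\},
$$

so $W_r=\lambda(1-V_r^2)Z_2/2$. In each case the $W_r$ are independent and centered.

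By the product rule, the two sides of

$$
P_\alpha(A)-P_0(A)=\int_0^1E_\lambda\Big[\sum_rW_r\;1\{(Y_1,\dots,Y_k)\in A\}\Big]d\lambda
$$

are signed measures with the same Laplace transform. The transforms converge absolutely on an open set, so the measures are equal. The right side is at most $\sup_\lambda(\sum_rEW_r^2)^{1/2}$ in modulus. By (A.7) this is at most $C\ell^2\varepsilon\sqrt{n_\alpha}$ for $\alpha=1,3$, and at most $(C\ell^2\varepsilon\sqrt{n_2})^2$ for $\alpha=2$. Since the left side is at most one in modulus, the claim follows in all cases. $\square$

**Proof of Theorem 2.** By symmetry take $j=1$ and, in Problem 1, levels 1 and 2. Put $\varepsilon=L^{-3}n_\alpha^{-1/2}$. Take $\ell\le CL$ from (2.3) and $\nu$ from Lemma 2(b). Then Lemma 4 applies, with

$$
\delta_0\ge C^{-1}L^{-3}n_\alpha^{-\omega/2},\qquad\sup_A|P_\alpha(A)-P_0(A)|\le C/L .
$$

The prior $\Pi_0$ lies in all three null hypotheses. For $\alpha=1,3$ the prior $\Pi_\alpha$ lies in the alternative, since $\delta_0\ge\delta$ for $m\ge m_0$. Under $\Pi_0$ and $\Pi_3$ the coefficient is constant across levels.

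For $\alpha=2$, form $\lfloor k/2\rfloor\ge k/3$ disjoint pairs of levels. For each pair and each $\eta>0$, $P(|V_r-V_s|<\eta)\le\eta$. By Markov's inequality, at least half of the pairs have $|V_r-V_s|\ge\eta$, with probability at least $1-2\eta$. Each such pair contributes at least $\delta_0^2\eta^2/2$ to $k\tau_1^2$. Hence

$$
\Pi_2(\tau_1\ge\delta_0\eta/4)\ge1-2\eta. \tag{A.8}
$$

With $\eta=1/L$ and $m\ge m_0$, the alternative has $\Pi_2$-probability at least $1-2/L$.

In all three cases every test therefore has risk at least $1-C/L$. This gives the lower bound on $\delta_\alpha^*$. The upper bound follows from the thresholding rules stated after Theorem 1. $\square$

**Proof of Theorem 3.** Suppose first that $\log\gamma/\log n_\alpha\to0$. Fix $\ell$ and take $q(z)=1+z+\cdots+z^\ell$. Then $B(q)=\rho^{\ell+1}$ and $J(q)\le(\ell+1)\gamma^{\ell/2}=n_\alpha^{o(1)}$. Also $L=n_\alpha^{o(1)}$, because $n_\alpha\ge m$. Lemma 3 and thresholding give $\limsup\delta_\alpha^*\le4\rho^{\ell+1}$. Since $\ell$ is arbitrary, $\delta_\alpha^*\to0$.

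Otherwise there is a $c>0$ with $\gamma\ge n_\alpha^c$ along a subsequence. Fix an integer $\ell\ge2/c$ and put $\varepsilon=1/n_\alpha\ge\gamma^{-\ell/2}$. Let $\nu$ be the divided difference at $\ell+1$ fixed distinct points $z_j\in[0,\rho]$, scaled to total variation one. It annihilates all polynomials of degree less than $\ell$, so (A.1) holds. Moreover, $\int(1-z)^{-1}d\nu$ is a positive multiple of $\prod_j(1-z_j)^{-1}$.

Lemma 4 thus applies with a fixed $\delta_0>0$, and its bound $C\ell^2n_\alpha^{-1/2}$ tends to zero. Using (A.8) with $\eta=1/8$ if $\alpha=2$, we get $\delta_\alpha^*\ge\delta_0/32$ eventually along the subsequence. $\square$
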